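# Simulation-Based Optimization with an Unknown Parameter: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheme that tunes a finite Markov reward process over regenerative cycles while estimating an unknown scalar parameter. Theorem 9 of (Campos-Náñez, 2009) asserts that the estimate is consistent and that the gradient of the average reward tends to zero. We show that both assertions can fail under the printed assumptions, and we give a short proof of a corrected theorem. The correction requires uniform sensitivity to the parameter, nonincreasing stepsizes, and a stability condition on the optimizer. Examples show that none of the three can simply be dropped. For bounded rewards, one explicit Lyapunov function verifies the stability condition for the batch algorithm of Marbach and Tsitsiklis, without appeal to their convergence theorem.

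## INTRODUCTION

When a Markov control problem is too large for dynamic programming, one can search a parameterized family of policies using gradients estimated from a sample path. Likelihood-ratio estimates, such as those of (Glynn, 1986; Marbach and Tsitsiklis, 2001), use formulas for the transition probabilities. If these formulas contain an unknown parameter, it is natural to substitute a running estimate, in the tradition of (Mandl, 1974; El-Fattah, 1981).

The convergence of this scheme is the main theorem of (Campos-Náñez, 2009), hereafter CN. The argument there quotes an $O(n^{-1/2})$ estimation rate from (Ma et al., 1990), deduces that the errors passed to the optimizer are summable, and then neglects them. Its application to a concrete algorithm also needs the convergence theorem of (Marbach and Tsitsiklis, 2001). That theorem is proved in stages, first for the error in the average-reward estimate and then for the gradient.

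**The theorem of CN is false as printed, so what we prove is a corrected statement.** We keep its recursions and both of its conclusions, and change three hypotheses:

1. Strict monotonicity in the parameter becomes monotonicity with a uniform lower bound on one derivative in each row of the transition matrix.
2. The stepsizes are nonincreasing.
3. Convergence of the optimizer for a known parameter is replaced by either of two stability conditions. One is tolerance of summable errors, which CN uses without assuming it, together with $\sum_n\gamma_n^{3/2}<\infty$. The other is a Lyapunov condition on the mean update.

The proof consists of one lemma on the estimator and one ascent inequality. From martingale theory it uses only the almost sure convergence of nonnegative supermartingales and of $L^2$-bounded martingales. It quotes no rate or convergence theorem for stochastic approximation. The main simplification concerns the batch algorithm with bounded rewards, where the staged analysis is replaced by the single function
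$$V(u,z)=e^{\kappa z}\big(\lambda(u)-z+1/\kappa\big).$$
Here $\lambda(u)$ is the average reward and $z$ is its running estimate.

We have not seen this function used for the algorithm. The surrounding techniques are classical. The supermartingale step follows (Robbins and Siegmund, 1971), and the Lyapunov condition is of the pseudogradient type of (Polyak and Tsypkin, 1973). Gradient convergence without bounded iterates is treated in (Bertsekas and Tsitsiklis, 2000), and our last step is a discrete form of Barbalat's lemma. Absorbing a bias through its square is standard; see (Ajalloeian and Stich, 2020). More general biases are studied in (Tadić and Doucet, 2017).

We treat the model and the estimator first, followed by the theorem and its application. The counterexamples come last.

## THE MODEL AND ITS UNKNOWN PARAMETER

A chain $\{i_n\}$ on $S=\{1,\dots,N\}$ has transition matrix $P(u,\theta^*)=[p_{ij}(u,\theta^*)]$ and rewards $g_i(u,\theta^*)$. The control is $u\in\mathbb R^K$, and the unknown $\theta^*$ lies in a compact interval $\Theta$. The control used at time $n$ may depend on the history $\mathcal F_n=\sigma(i_0,\dots,i_n)$. Initial values are deterministic.

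Our first assumption collects Assumptions 1–3 of CN, omitting aperiodicity.

**Assumption 1.** Every $P(u,\theta)$ is irreducible. The functions $p_{ij}$ and $g_i$ have bounded first and second derivatives in $(u,\theta)$. For some $\varepsilon>0$, each $p_{ij}$ is either identically zero or everywhere at least $\varepsilon$.

If $\pi(u)$ is the stationary distribution of $P(u,\theta^*)$, the true average reward is
$$\lambda(u)=\sum_i\pi_i(u)\,g_i(u,\theta^*).$$

Fix a state $i^*$, let $t_0<t_1<\cdots$ be the times of the visits to it, and put $T_m=t_{m+1}-t_m$. Whatever the history and the controls, the chain visits $i^*$ during the next $N$ steps with probability at least $\varepsilon^N$. Hence
$$\Pr(T_m>kN\mid\mathcal F_{t_m})\le(1-\varepsilon^N)^k,\tag{1}$$
and the same tail bound holds for $t_0$. Successive conditioning gives $Ee^{at_m}\le C^{m+1}$ for some $a,C>0$. The series $\sum_m e^{at_m}/(2C)^m$ then has finite mean, so $t_m=O(m)$ almost surely.

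### The Likelihood Score

For the transitions that can occur, let $L_{ij}=\partial_\theta p_{ij}/p_{ij}$. These functions are bounded, and sums over $j$ below run over such transitions. The next condition replaces Assumption 4 of CN.

**Assumption 2.** Each $p_{ij}(u,\cdot)$ is monotone. There is $\delta>0$ such that, for every $i$ and $u$, some $j$ satisfies $|\partial_\theta p_{ij}(u,\theta)|\ge\delta$ throughout $\Theta$.

Suppress $u$ from the notation. Since $\sum_jp_{ij}(\theta)L_{ij}(\theta)=0$, we have
$$
\begin{aligned}
(\theta-\theta^*)\sum_jp_{ij}(\theta^*)L_{ij}(\theta)
&=-\sum_j(\theta-\theta^*)\big[p_{ij}(\theta)-p_{ij}(\theta^*)\big]L_{ij}(\theta)\\
&\le-\delta^2(\theta-\theta^*)^2.
\end{aligned}\tag{2}
$$
Indeed, monotonicity makes every term of the last sum nonnegative. By the mean value theorem and $p_{ij}\le1$, one term is at least $\delta^2(\theta-\theta^*)^2$.

### Recursive Estimation

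Fix $\mu>0$. With $u$ the control in force at time $n$, and $\Pi_\Theta$ the nearest-point projection, the estimator is
$$\theta_{n+1}=\Pi_\Theta\big[\theta_n+\mu\gamma_nL_{i_ni_{n+1}}(u,\theta_n)\big].\tag{3}$$
Write $\Delta_n=\theta_n-\theta^*$. We add monotonicity to Assumption 6 of CN.

**Assumption 3.** The stepsizes are deterministic, positive and nonincreasing, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

**Lemma 4.** *Under Assumptions 1–3, $\theta_n\to\theta^*$ almost surely. If $q\in\{1,2\}$ and $\sum_n\gamma_n^{1+q/2}<\infty$, which is automatic for $q=2$, then*
$$\sum_m\gamma_m|\Delta_{t_m}|^q<\infty\quad\text{almost surely.}$$

*Proof.* Projection does not increase the distance to $\theta^*$. Squaring the error in (3) and using (2) gives constants $c,B>0$ such that
$$E[\Delta_{n+1}^2\mid\mathcal F_n]\le(1-c\gamma_n)\Delta_n^2+cB\gamma_n^2.\tag{4}$$
By decreasing $c$ and then increasing $B$, we may assume $c\gamma_0\le1$ and $\Delta_0^2\le B\gamma_0$. Define
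$$b_0=\gamma_0,\qquad b_{n+1}=(1-c\gamma_n)b_n+c\gamma_n^2.$$
Each $b_{n+1}$ is a convex combination of $b_n$ and $\gamma_n$. Induction gives $\gamma_n\le b_{n+1}\le b_n$ and $E\Delta_n^2\le Bb_n$. For $s=q/2$, concavity of $x^s$ yields
$$b_{n+1}^s-b_n^s\le sc\,b_n^{s-1}\gamma_n(\gamma_n-b_n)\le sc\big(\gamma_n^{1+s}-\gamma_nb_n^s\big).$$
Summing shows that $\sum_n\gamma_nb_n^s<\infty$. In particular, the case $s=1$ gives $b_n\to0$.

By (4), $\Delta_n^2+cB\sum_{k\ge n}\gamma_k^2$ is a nonnegative supermartingale. Its mean tends to zero, so its almost sure limit is zero. This proves consistency.

Finally, Jensen's inequality and the monotonicity of $b_n$ give, for each integer $M\ge1$,
$$E\sum_n\gamma_{\lfloor n/M\rfloor}|\Delta_n|^q\le MB^s\sum_k\gamma_kb_k^s<\infty.$$
On almost every path, all these series converge and some $M$ satisfies $t_m\le Mm$ for every $m\ge1$. For that $M$ we have $\gamma_m\le\gamma_{\lfloor t_m/M\rfloor}$, which proves the second claim. ∎

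## OPTIMIZATION WITH THE ESTIMATED PARAMETER

Let $r=(u,z)$, where $z$ is an optional vector of auxiliary variables. The control $u_m$ is held fixed during the cycle from $t_m$ to $t_{m+1}$, and $u_0$ is also used before $t_0$. At the end of the cycle we set
$$r_{m+1}=r_m+\gamma_mH_m(r_m,\theta_{t_m}).\tag{5}$$
Here $H_m(r,\theta)$ is a fixed measurable function $H$ of $r$, $\theta$ and the observed cycle. When $z$ is absent, (5) and (3) are recursions (3)–(4) of CN.

Let $E_u$ denote expectation over a cycle of the true chain $P(u,\theta^*)$, and put $h(r,\theta)=E_uH(r,\theta)$. The following condition replaces Assumption 8 of CN.

**Assumption 5.** One of the following holds.

**(a)** The derivative $\partial_\theta H$ is bounded and $\sum_n\gamma_n^{3/2}<\infty$. Moreover, $\nabla\lambda(u_m)\to0$ almost surely for every recursion
$$r_{m+1}=r_m+\gamma_mH_m(r_m,\theta^*)+\xi_m$$
in which $\xi_m$ is $\mathcal F_{t_{m+1}}$-measurable and $\sum_m|\xi_m|<\infty$ almost surely.

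**(b)** The sequence $z_m$, if present, is almost surely bounded. There is a differentiable function $V(r)$ with the following property. For each $R$ there is $C\ge1$ such that, on $\{|z|\le R\}$, the functions $V$ and $\nabla V$ are bounded, $\nabla V$ is $C$-Lipschitz, and, for all $\theta\in\Theta$,
$$E_u|H(r,\theta)|^2\le C,\qquad |h(r,\theta)-h(r,\theta^*)|\le C|\theta-\theta^*|,\tag{6}$$
$$\langle\nabla V(r),h(r,\theta^*)\rangle\ge|\nabla V(r)|^2/C,\qquad|\nabla\lambda(u)|\le C|\nabla V(r)|.\tag{7}$$

Alternative (a) treats the optimizer as a black box, as CN does. Alternative (b) assumes neither convergence of the optimizer nor boundedness of $u_m$. It is the alternative that we verify in the application.

**Theorem 6.** *Under Assumptions 1–3 and 5, recursions (3) and (5) satisfy*
$$\theta_n\to\theta^*,\qquad\nabla\lambda(u_m)\to0\qquad\text{almost surely.}$$
*In case (b), almost surely, $V(r_m)$ also converges and $\nabla V(r_m)\to0$.*

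*Proof.* Lemma 4 gives consistency. In case (a), take
$$\xi_m=\gamma_m\big[H_m(r_m,\theta_{t_m})-H_m(r_m,\theta^*)\big].$$
These errors are absolutely summable by Lemma 4 with $q=1$, and the conclusion follows.

In case (b), it suffices to work on the event $\{\sup_m|z_m|\le R\}$ for a fixed integer $R$. Put
$$X_m=H_m(r_m,\theta_{t_m}),\qquad h_m=h(r_m,\theta_{t_m}),\qquad v_m=\nabla V(r_m).$$
Almost surely on this event, the series
$$\sum_m\gamma_m(X_m-h_m),\qquad\sum_m\gamma_m\langle v_m,X_m-h_m\rangle,\qquad\sum_m\gamma_m^2|X_m|^2\tag{8}$$
converge. To see this, multiply their terms by the indicator of $\{|z_m|\le R\}$. By (6), the first two become $L^2$-bounded martingales and the third has finite mean.

By (6) and (7),
$$\langle v_m,h_m\rangle\ge\frac{|v_m|^2}{C}-C|v_m||\Delta_{t_m}|\ge\frac{|v_m|^2}{2C}-C^3\Delta_{t_m}^2.$$
Since $\nabla V$ is Lipschitz, it follows that
$$V(r_{m+1})-V(r_m)\ge\frac{\gamma_m|v_m|^2}{2C}+\zeta_m,$$
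where
$$\zeta_m=\gamma_m\langle v_m,X_m-h_m\rangle-C^3\gamma_m\Delta_{t_m}^2-C\gamma_m^2|X_m|^2.$$
The series $\sum_m\zeta_m$ converges, by (8) and Lemma 4 with $q=2$. Thus $V(r_m)-\sum_{k<m}\zeta_k$ is bounded and nondecreasing. Consequently $V(r_m)$ converges and $\sum_m\gamma_m|v_m|^2<\infty$.

Now fix $a>0$, and let $m'\ge m$ be the first index with $\gamma_m+\dots+\gamma_{m'}\ge a$. As $m\to\infty$,
$$\min_{m\le k\le m'}|v_k|^2\le\frac1a\sum_{k\ge m}\gamma_k|v_k|^2\to0,\qquad\max_{m\le k\le m'}|r_k-r_m|\le Ca+o(1).$$
The second bound uses $|h_k|\le C$ and the first series in (8). The Lipschitz property gives $\limsup_m|v_m|\le C^2a$. Since $a$ is arbitrary, $v_m\to0$, and (7) gives $\nabla\lambda(u_m)\to0$. ∎

If $\theta_{t_m}$ is replaced by $\theta^*$, the argument for (b) does not need Lemma 4. It then proves convergence for a known parameter without Assumption 2, for any nonnegative stepsizes satisfying the two series conditions of Assumption 3.

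### The Batch Algorithm

Let the scalar $z$ estimate the average reward. For a cycle $i_0=i^*,i_1,\dots,i_T=i^*$, the gradient estimate of (Marbach and Tsitsiklis, 2001) is
$$F(u,z,\theta)=\sum_{k=0}^{T-1}\Big[\nabla_ug_{i_k}(u,\theta)+\big(g_{i_k}(u,\theta)-z\big)\sum_{n=1}^k\nabla_u\log p_{i_{n-1}i_n}(u,\theta)\Big].$$
We have interchanged their two sums and kept their convention that a cycle counts $i^*$ once. For $\eta>0$, the adaptive batch algorithm consists of (3) and (5) with
$$H(r,\theta)=\Big(F(u,z,\theta),\ \eta\sum_{k=0}^{T-1}\big(g_{i_k}(u,\theta)-z\big)\Big).\tag{9}$$

### Convergence of the Batch Algorithm

**Corollary 7.** *Suppose that Assumptions 1–3 hold and the rewards are bounded. For all $\eta,\mu>0$, the adaptive batch algorithm almost surely satisfies $\theta_n\to\theta^*$ and $\nabla\lambda(u_m)\to0$, and $z_m$ and $\lambda(u_m)$ converge to a common limit.*

*Proof.* We verify Assumption 5(b).

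*Bounds.* By (1), $\sum_m\gamma_m^2T_m^2$ has finite mean, so almost surely $\eta\gamma_mT_m\le1$ eventually. From then on, $z_{m+1}$ is a convex combination of $z_m$ and rewards. Hence $z_m$ is bounded. On $\{|z|\le R\}$, both $|H|$ and $|\partial_\theta H|$ are at most a constant times $T^2$. Together with (1), this gives (6).

*The mean update.* Evaluate the model at $\theta^*$. Put $\tau(u)=E_uT\ge1$ and $d=\lambda(u)-z$. Let $Q$ be the transition matrix with column $i^*$ replaced by zeros. The expected number of visits to $j$ in a cycle is $\tau\pi_j$ (Norris, 1997, Section 1.7), so
$$\tau d=\sum_{k\ge0}E_u\big[\mathbf 1_{\{k<T\}}(g_{i_k}-z)\big]=\big[(I-Q)^{-1}(g-z\mathbf 1)\big]_{i^*}.\tag{10}$$
The row sums of $Q^N$ are at most $1-\varepsilon^N$, so $G=(I-Q)^{-1}$ is uniformly bounded. Since $\partial G=G(\partial Q)G$, the functions $\tau=[G\mathbf 1]_{i^*}$ and $\lambda=[Gg]_{i^*}/\tau$ are bounded and have bounded first and second derivatives.

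The $k$th term of the series in (10) is a finite sum over paths. By the product rule, its gradient in $u$ is the expectation of $\mathbf 1_{\{k<T\}}$ times the $k$th term of $F$. By (1), the series of these gradients converges uniformly in $u$. Therefore $E_uF=\nabla_u(\tau d)$, and
$$h(r,\theta^*)=\big(\tau\nabla\lambda+d\,\nabla\tau,\ \eta\tau d\big).$$

*The Lyapunov function.* Set $D=\sup_u|\nabla\tau|$ and $\kappa=(1+D^2)/(2\eta)$. Take
$$V=e^{\kappa z}(d+1/\kappa),\qquad\text{so that}\qquad\nabla V=e^{\kappa z}(\nabla\lambda,\ \kappa d).$$
Using $\tau\ge1$ and $|d\langle\nabla\lambda,\nabla\tau\rangle|\le\frac12|\nabla\lambda|^2+\frac12D^2d^2$, we obtain
$$
\begin{aligned}
\langle\nabla V,h(r,\theta^*)\rangle
&=e^{\kappa z}\big(\tau|\nabla\lambda|^2+d\langle\nabla\lambda,\nabla\tau\rangle+\kappa\eta\tau d^2\big)\\
&\ge\tfrac12e^{\kappa z}\big(|\nabla\lambda|^2+d^2\big).
\end{aligned}
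$$
This gives (7) on $\{|z|\le R\}$, where $V$ and its first two derivatives are bounded.

Theorem 6 now applies. Since $\nabla V(r_m)\to0$, we have $\lambda(u_m)-z_m\to0$. Since $V(r_m)$ converges, so does $e^{\kappa z_m}$, and hence so does the bounded sequence $z_m$. ∎

Corollary 11 of CN also asserts that $u_m$ converges to a stationary point. This cannot hold in general, because the rewards $g_i=\arctan u$ give no stationary point. The rewards $g_i=u$ show that boundedness cannot simply be omitted from Corollary 7.

## ILLUSTRATION OF THE CORRECTIONS

Each example below satisfies all the assumptions of CN. Besides our Assumption 1 and aperiodicity, these require:

- strict monotonicity of the transition probabilities in $\theta$;
- $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$;
- a bounded derivative $\partial_\theta H$, and $\nabla\lambda(u_m)\to0$ when $\theta^*$ is known.

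Throughout, $S=\{1,2\}$, $i_0=i^*=1$, $K=\mu=1$, and $z$ is absent. Both rows of $P$ equal $(p,1-p)$, and both states have the same reward $g$. Unless stated otherwise, $\gamma_n=1/(n+1)$.

In Examples 8 and 10, Assumption 5(b) holds with $V=\lambda$. Convergence for a known parameter therefore follows from the remark after Theorem 6.

### Sensitivity to the Parameter

**Example 8.** Take $\Theta=[-\frac12,\frac12]$, $\theta^*=\frac14$, and
$$p=\tfrac12+\theta^3,\qquad g=\cos(u-\theta),\qquad H=-\sin(u-\theta).$$
From $u_0=\theta_0=0$, neither recursion ever moves. Since $\lambda'(0)=\sin\frac14\ne0$, both conclusions of the printed theorem fail.

A derivative that is merely nonzero is also insufficient. Take $p=\frac12+\theta/(1+u^2)$ on $\Theta=[-\frac14,\frac14]$, with $\theta^*=0$, $g=0$ and $H=1$. Start from $\theta_0=\frac14$ and $u_0=128$. Cycles have mean length 2, and each step of cycle $m$ moves the estimate by at most $4\gamma_m/u_m^2$. The expected total movement is therefore at most
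$$8\sum_m\frac{\gamma_m}{u_m^2}\le16\sum_m\Big(\frac1{u_m}-\frac1{u_{m+1}}\Big)=\frac18.$$
By Markov's inequality, consistency fails with probability at least $\frac12$.

### Stability of the Optimizer

In the remaining examples, $p=\theta$, $\Theta=[\frac14,\frac34]$ and $\theta^*=\frac12$. Assumption 2 holds with $\delta=1$. The states are fair coin tosses, so $t_m/m\to2$ almost surely.

**Example 9.** Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to 1 near zero. Take
$$g=\cos2u,\qquad H=5|\sin u|+(\theta-\tfrac12)^2\,\chi\big(u(\theta-\tfrac12)\big).$$
Then $\partial_\theta H$ is bounded and $u_m$ is nondecreasing. Because $\sum_m\gamma_m=\infty$, any finite limit of $u_m$ is a multiple of $\pi$.

If $\theta$ is held at any fixed value, the second term of $H$ vanishes for large $u$. In that region the iterates cannot pass a multiple of $\pi$ once $5\gamma_m\le1$. They therefore converge to a global maximizer of $\lambda$, from every starting point.

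For the adaptive recursion, Lemma 4 gives $\Delta_n\to0$. Suppose that $u_m$ has a finite limit $\bar u$, and put $x_m=\bar u-u_m$. For large $m$,
$$0\le x_{m+1}\le(1-4\gamma_m)x_m-\gamma_m\Delta_{t_m}^2.$$
It follows that $x_m=O(m^{-4})$, and then that $\Delta_{t_m}=O(m^{-3/2})$.

However, almost surely infinitely many cycles have length one. Each sufficiently late cycle of this kind increases the estimate by at least $\gamma_{t_m}\sim1/(2m)$, a contradiction. So $u_m\to\infty$ with increments tending to zero, and $\limsup_m|\lambda'(u_m)|=2$ almost surely.

### Monotonicity of the Stepsizes

**Example 10.** Let $\sigma$ be a smooth nondecreasing staircase that rises by 1, with the same profile, on each interval $[e^k,e^k+1]$, $k\ge1$, and is constant between them. Put $g=\lambda=\sigma(u)-\log u$ for $u\ge1$, and extend it smoothly to be constant for $u\le0$. Then $\lambda$ and its first two derivatives are bounded. Take
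$$H=\lambda'(u)+(\theta-\tfrac12)^2.$$
For $j\ge1$ and $n_j=2^{20j}$, set
$$\gamma_n=2^{-15j}\quad(4n_j\le n<5n_j),\qquad\gamma_{5n_j}=2^{-j},$$
and let all other stepsizes be zero. Then $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^{3/2}<\infty$.

By (2) and $|L_{ij}|\le4$, we have $E\Delta_{n+1}^2\le(1-2\gamma_n)E\Delta_n^2+16\gamma_n^2$. Iterating over the $j$th block gives
$$E\Delta_{5n_j}^2\le\exp(-2^{5j})+8\cdot2^{-15j}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|\Delta_{5n_j}|\le2^{-j}/3$ for all large $j$. The next step moves the estimate by at least $\frac43\,2^{-j}$, after which it is frozen until time $4n_{j+1}$. Since $t_m/m\to2$, there is a fixed $J\ge4$ such that, with probability at least $\frac12$,
$$\Delta_{t_m}^2\ge4^{-j}\qquad\text{whenever }j\ge J\text{ and }4n_j\le m\le5n_j.$$

This event does not depend on $u_0$. As $H$ is bounded, we can choose $u_0$ large enough to guarantee $u_{4n_J}\ge2\cdot4^J$. On the event, suppose that block $j\ge J$ begins with $u\ge2\cdot4^j$. Since $\lambda'(u)\ge-1/u$, we have $H\ge4^{-j}/2$ throughout the block. Thus $u$ gains at least $8^j/2\ge2\cdot4^{j+1}$.

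By induction, $u_m\to\infty$, with increments tending to zero. But $\lambda'\ge\frac12$ on intervals of a fixed length arbitrarily far out. Hence $\lambda'(u_m)\not\to0$ with probability at least $\frac12$.

## CONCLUSIONS

The printed theorem of CN needs corrections to its identification, stepsize and optimizer assumptions. With Assumptions 1–3 and 5, both of its conclusions follow from a comparison sequence for the estimation error and, in the Lyapunov case, one ascent inequality. For bounded rewards, the function $e^{\kappa z}(\lambda-z+1/\kappa)$ handles the control and the reward estimate of the batch algorithm together, for every gain $\eta>0$.

The examples show that no one of the three corrections can be undone while keeping the other two. We do not claim that they are the weakest possible, or that $\sum_n\gamma_n^{3/2}<\infty$ is necessary in Assumption 5(a).
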